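# Optimal Convergence Rates for Single-Step On-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-policy algorithm must explore to reduce the noise in its estimates, yet its exploratory actions bias those same estimates. SARSA(0) is known to converge to the optimal Q values when exploration decays suitably, but that result provides no rate. In this paper, we determine the best almost-sure rate. Every finite communicating Markov decision process has an integer *depth* $d$, at most its number of states. We give a learning policy, requiring no prior knowledge of the process, under which the error after $t$ steps is $O((\ln\ln t/t)^{1/(d+2)})$. Under mild conditions on the noise and the learning rates, no infinitely exploring policy improves on this by more than a constant factor. We also replace greediness in the limit by a condition that is necessary and sufficient for convergence.

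**Keywords:** reinforcement learning, on-policy, convergence rate, exploration, Markov decision processes

## 1. Introduction

SARSA(0) (Rummery & Niranjan, 1994) updates the value of an action from the value of the action executed next. Its estimates therefore include the cost of its own exploration (John, 1994). Singh, Jaakkola, Littman and Szepesvári (2000, Theorem 1) proved that they nevertheless converge to the optimal values if the learning policy is greedy in the limit with infinite exploration (GLIE). Their theorem does not say how fast this happens, or which GLIE policy to choose.

Much more is known about Q-learning. Szepesvári (1997) obtained almost-sure rates under stationary sampling. Nanda and Chen (2025) gave finite-time bounds for time-varying policies in communicating processes, and R. Singh, Chandak, Moulines, Borkar and Bambos (2026) gave high-probability bounds under decaying exploration. These analyses use the fact that the fixed point of Q-learning does not depend on the learning policy, a property that SARSA(0) lacks. The finite-time analyses of SARSA by Zou et al. (2019) and Zhang et al. (2023) use a fixed Lipschitz map from values to policies. As Nanda and Chen point out, they do not give convergence to the optimal values.

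In this paper, we find the optimal rate of SARSA(0) process by process, assuming only finite variance of the payoffs. Theorem 1 characterizes convergence and contains the GLIE theorem. Theorem 2 is a lower bound for all learning policies, including those that know the process. Theorem 3 attains that bound, iterated logarithm included. We know of no earlier matching bounds of this kind.

Several ingredients are borrowed. Separating averaged noise from a contraction goes back to Jaakkola et al. (1994) and Tsitsiklis (1994), and our learning rates have the form used by Jin et al. (2018). Depth is built from end components (de Alfaro, 1997). Ordering stationary probabilities by powers of a small parameter is standard for perturbed Markov chains (Young, 1993). The cost of undirected exploration is also known to grow exponentially with depth (Whitehead, 1991; Dann et al., 2022). Our lower bound has a different cause: it comes from the update rule, so directed exploration cannot avoid it.

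## 2. Markov Decision Problems and Their Depth

Consider a Markov decision process (MDP) with a set $S$ of $N$ states, a finite action set $A$, transition probabilities $P^a_{ss'}$, and discount factor $0<\gamma<1$. Write $X=S\times A$ and $x_t=(s_t,a_t)$. Given the past, the law of the payoff and next state $(r_t,s_{t+1})$ depends only on $x_t$. Payoffs have finite variance. We call $s'$ a *successor* of $(s,a)$ if $P^a_{ss'}>0$. We assume that the MDP is communicating, that is, the resulting graph on $S$ is strongly connected.

Let $Q^*$ and $V^*$ be the optimal value functions, and let $X^*=\{(s,a):Q^*(s,a)=V^*(s)\}$ be the set of optimal pairs. Let $n_t(x)$ count the executions of $x$ before time $t$, and put $m_t=\min_x n_t(x)$. When $x$ is understood, $t_i$ is the time of its $i$th execution. We use the maximum norm, write $u\sim v$ for $u/v\to1$, and define

$$L(u)=\ln\ln(u+16),\qquad b(u)=\sqrt{L(u)/(u+16)}.$$

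On $[0,\infty)$, $b$ is decreasing and less than one.

### 2.1. The Update Rule

Starting from any table $Q_0$, SARSA(0) computes

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)[r_t+\gamma Q_t(x_{t+1})].\tag{1}$$

The learning rate $\alpha_t(x)\in[0,1]$ is chosen before $(r_t,s_{t+1})$ is seen and vanishes unless $x=x_t$. Let $\mathcal H_t$ be the history just before $a_t$ is chosen. A *learning policy* is any rule specifying the law $\pi_t(\cdot|s_t)$ of $a_t$ given $\mathcal H_t$. The latest table available to it is $Q_{t-1}$, where $Q_{-1}=Q_0$.

Put $\Delta_t=Q_t-Q^*$, and define the noise, the true gap and the estimated gap by

$$\begin{aligned}
\xi_t&=r_t+\gamma V^*(s_{t+1})-Q^*(x_t),\\
g_t&=V^*(s_{t+1})-Q^*(x_{t+1}),\\
\delta_t&=\max_a Q_t(s_{t+1},a)-Q_t(x_{t+1}).
\end{aligned}$$

For each pair $x$, let $M_x(n)=\sum_{i\le n}\xi_{t_i}$ and $G_x(n)=\sum_{i\le n}g_{t_i}\ge0$.

The outcomes of successive executions of $x$ can be regarded as successive terms of an i.i.d. sequence. Their noise has mean zero and finite variance $\sigma^2(x)$. If $x$ is executed infinitely often, the law of the iterated logarithm (Hartman & Wintner, 1941) gives, with probability one (w.p.1),

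$$\limsup_n\frac{M_x(n)}{nb(n)}=\sqrt2\,\sigma(x),\qquad \liminf_n\frac{M_x(n)}{nb(n)}=-\sqrt2\,\sigma(x).\tag{2}$$

We also use Lévy's form of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15). For adapted indicators $I_t$ with conditional probabilities $p_t$, it states that w.p.1 either $\sum I_t$ and $\sum p_t$ are both finite, or both diverge and the ratio of their partial sums tends to one.

### 2.2. Levels and Depth

Call $B\subseteq X$ *recurrent* if, for every $(s,a)\in B$, each successor of $(s,a)$ has a path back to $s$ using only pairs in $B$. The empty path is allowed. Unions of recurrent sets are recurrent, so every $B$ has a largest recurrent subset, $\operatorname{core}(B)$. It can be found by repeatedly deleting a pair that violates the definition, since such a pair lies in no recurrent subset.

Starting from $S_{-1}=\emptyset$, define for $k\ge0$

$$B_k=X^*\cup(S_{k-1}\times A),\qquad E_k=\operatorname{core}(B_k),$$

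and let $S_k$ be the set of states having a pair in $E_k$. The *levels* and the *depth* are

$$\ell(x)=\min\{k:x\in E_k\},\qquad \ell(s)=\min_a\ell(s,a),\qquad d=\max_x\ell(x).$$

Call the MDP *simple* if its optimal policy is unique and has a single recurrent class.

**LEMMA 1** *The levels have the following properties.*

1. *The sets $E_k$ are nondecreasing, and $d\le N$.*
2. *If $s'$ is a successor of $x$, then $\ell(s')\le\ell(x)$.*
3. *If $(s,a)\notin X^*$, then $\ell(s,a)\ge\ell(s)+1$.*
4. *In a simple MDP, $\ell(s)$ is the least number of suboptimal actions on a path from the optimal recurrent class to $s$, and $\ell(s,a)=\ell(s)+\mathbf 1\{(s,a)\notin X^*\}$.*

*Parts 1–3 hold for any nonempty successor sets forming a strongly connected graph, and with $X^*$ replaced by any set having a pair at every state.*

The proof is in Appendix A. Our results are expressed in terms of

$$\rho(t)=b(t)^{2/(d+2)}\sim(\ln\ln t/t)^{1/(d+2)}.$$

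### 2.3. Learning Policies

We study two policies. Both tie exploration to the least-executed pair by setting $\epsilon_t=b(m_t)$.

The *least-count $\epsilon$-greedy policy* gives weight 1 to one action that is greedy for $Q_{t-1}$ and weight $\epsilon_t$ to every other action. It samples in proportion to these weights.

The *layered policy* also handles ties and multiple recurrent classes. Let $T_0=0$, and let $T_{j+1}$ be the first $t$ such that $n_t(x)\ge2n_{T_j}(x)+1$ for all $x$. Put $J_t=\max\{j:T_j\le t\}$ and $\theta_t=1/(1+J_t)$. Estimate the optimal pairs by

$$X_t^*=\{(s,a):Q_{t-1}(s,a)\ge\max_{a'}Q_{t-1}(s,a')-\theta_t\}.$$

Until every pair has been tried and the graph of observed transitions is strongly connected, follow the least-count $\epsilon$-greedy policy. Afterwards, compute levels $\ell_t$ from $X_t^*$ and the observed successors, and use

$$\pi_t(a|s)\propto\epsilon_t^{\ell_t(s,a)}.$$

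This policy records which transitions have occurred but does not estimate their probabilities.

Under either policy, Lemma 1 shows that every action has probability at least $\epsilon_t^N/|A|$. The actions outside $X_t^*$ have total probability at most $|A|\epsilon_t$.

## 3. Results

We first characterize convergence, then prove the lower bound, and finally show that it is attained.

### 3.1. Convergence of SARSA(0) under Arbitrary Learning Policies

For a real sequence $u$, define its running average at $x$ by $\langle u\rangle_0(x)=0$ and

$$\langle u\rangle_{t+1}(x)=(1-\alpha_t(x))\langle u\rangle_t(x)+\alpha_t(x)u_t.$$

This is a linear, monotone function of $u_0,\dots,u_{t-1}$. Its total weight is $1-\Pi_t(x)$, where $\Pi_t(x)=\prod_{\tau<t}(1-\alpha_\tau(x))$.

Suppose that $\sum_t\alpha_t(x)=\infty$. Then $\Pi_t(x)$ and the weight of every fixed initial segment tend to zero, so $\limsup\langle u\rangle_t(x)\le\limsup u_t$. If also $\sum_t\alpha_t(x)u_t$ converges, then $\langle u\rangle_t(x)\to0$. Indeed, if $R_t$ is the tail of this series from time $t$, then $\langle u\rangle_t(x)+R_t$ obeys the averaging recursion with input $R_t\to0$.

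Subtracting $Q^*$ from Equation 1 gives

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)[\xi_t-\gamma g_t+\gamma\Delta_t(x_{t+1})].\tag{3}$$

Put $v_t=\Delta_t(x_{t+1})$ and $v'_t=\max_aQ_t(s_{t+1},a)-V^*(s_{t+1})$. Both are at most $\|\Delta_t\|$ in absolute value, and $v_t-g_t=v'_t-\delta_t$. Thus, coordinatewise,

$$\Delta_t=\Pi_t\Delta_0+\langle\xi\rangle_t-\gamma\langle g\rangle_t+\gamma\langle v\rangle_t,\tag{4}$$

$$\Delta_t=\Pi_t\Delta_0+\langle\xi\rangle_t-\gamma\langle\delta\rangle_t+\gamma\langle v'\rangle_t.\tag{5}$$

**LEMMA 2** *Suppose that $|\Delta_t(x)|\le z_t+\gamma\langle\|\Delta\|\rangle_t(x)$ for all $t$ and $x$.*

1. *If $h_t>0$, $z_t=O(h_t)$, and $\limsup_t\gamma\langle h\rangle_t(x)/h_t<1$ for all $x$, then $\|\Delta_t\|=O(h_t)$.*
2. *If $z_t\to0$ and $\sum_t\alpha_t(x)=\infty$ for all $x$, then $\Delta_t\to0$.*

**Proof:** Choose $T$ and $\gamma'<1$ such that $\gamma\langle h\rangle_t\le\gamma'h_t$ for $t\ge T$. Choose $K$ such that $z_t\le(1-\gamma')Kh_t$ for all $t$ and $\|\Delta_t\|\le Kh_t$ for $t<T$. Induction extends the last inequality to all $t$.

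For part 2, taking $h=1$ shows that $D=\limsup\|\Delta_t\|$ is finite. The hypothesis then gives $D\le\gamma D$. ∎

**THEOREM 1** *Suppose that $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t^2(x)<\infty$ w.p.1 for every $x$. Under any learning policy, w.p.1,*

$$Q_t\to Q^*\quad\text{if and only if}\quad\langle\delta\rangle_t(x)\to0\text{ for every }x.$$

*In particular, $Q_t\to Q^*$ w.p.1 if there are $\mathcal H_t$-measurable tolerances $\theta_t\ge0$ such that $\theta_t\to0$ and $\Pr(\delta_t>\theta_{t+1}\mid\mathcal H_{t+1})\to0$ w.p.1.*

**Proof:** The martingale $\sum_t\alpha_t(x)\xi_t$ has summable conditional variances, so it converges. Hence $\langle\xi\rangle_t\to0$. If $\Delta_t\to0$, Equation 5 gives $\langle\delta\rangle_t\to0$. The converse follows from Equation 5 and Lemma 2(2).

For the last assertion, $g_t$ is bounded, so Equation 4 and Lemma 2(1) with $h=1$ show that $K=\sup_t\|Q_t\|$ is finite. Let $I_t=\mathbf 1\{\delta_t>\theta_{t+1}\}$ and $p_t=E\{I_t|\mathcal H_{t+1}\}$. The same martingale argument gives $\langle I-p\rangle_t\to0$, and therefore $\langle I\rangle_t\to0$. Finally, $0\le\delta_t\le\theta_{t+1}+2KI_t$. ∎

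GLIE policies are the case $\theta_t=0$. Since greedy actions are eventually optimal when $Q_t\to Q^*$, this recovers both conclusions of the GLIE theorem.

### 3.2. A Lower Bound under Arbitrary Learning Policies

The exponent has an informal explanation. To keep the bias below $e$, at most a fraction of order $e$ of the executions of a pair can be followed by a suboptimal action. A pair of level $d$ then receives at most about $te^d$ samples, whereas its noise requires about $e^{-2}$. The proof rests on two pathwise inequalities.

Call the learning rates *regular* if there is a constant $\kappa_0>0$ such that, for every $x$, the sequence $\alpha_{t_i}(x)$ is nonincreasing in $i$ and at least $\kappa_0/i$. The rates may be random. Constant rates, the rates $i^{-\omega}$ with $0<\omega\le1$, and the rates in Theorem 3 are all regular.¹

**LEMMA 3** *Suppose that the learning rates are regular and $\Delta_t$ is bounded. Fix $x$, and put $e_i=\sup_{t\ge t_i}\|\Delta_t\|$. Whenever $x$ is executed at least $n$ times,*

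$$|M_x(n)-\gamma G_x(n)|\le(2+2/\kappa_0)\sum_{i\le n}e_i.$$

**Proof:** Let $D_i$ be the error at $x$ after $i$ updates. Put $u_i=1/\alpha_{t_i}(x)$ and $u_0=0$. Equation 3 reads

$$\xi_{t_i}-\gamma g_{t_i}=u_i(D_i-D_{i-1})+D_{i-1}-\gamma v_{t_i}.$$

Each of $|D_i|$, $|D_{i-1}|$ and $|v_{t_i}|$ is at most $e_i$. On summing, the last two terms contribute at most $2\sum e_i$ in absolute value. The remaining sum is

$$u_nD_n-\sum_{i\le n}(u_i-u_{i-1})D_{i-1}.$$

Here $e_i$ is nonincreasing, $u_i$ is nondecreasing, and $u_i\le i/\kappa_0$. Therefore $|u_nD_n|\le\kappa_0^{-1}\sum e_i$, and

$$\sum_{i\le n}(u_i-u_{i-1})e_i=u_ne_n+\sum_{i<n}u_i(e_i-e_{i+1})\le\kappa_0^{-1}\sum_{i\le n}e_i.\qquad∎$$

**LEMMA 4** *There is a constant $C$, depending only on the MDP, such that w.p.1, for every $B\subseteq X$,*

$$\sum_{x\notin\operatorname{core}(B)}n_t(x)\le C\sum_{x\notin B}n_t(x)+O(1).$$

**Proof:** Suppose that $x=(s,a)\in B$ has a successor $s'$ from which $s$ cannot be reached through $B$. Let $U$ be the set of states reachable from $s'$ through $B$. Every transition from $x$ to $s'$ enters $U$, and leaving $U$ requires a pair outside $B$. Thus at most $1+\sum_{y\notin B}n_t(y)$ such transitions occur before time $t$.

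Let $p$ be the least positive transition probability. By the strong law of large numbers, the number of these transitions is at least $pn_t(x)/2-O(1)$. Hence

$$n_t(x)\le(2/p)\sum_{y\notin B}n_t(y)+O(1).$$

Delete $x$ and repeat. After at most $|X|$ deletions, only the core remains. ∎

**THEOREM 2** *Suppose that the following conditions hold:*

1. *The learning rates are regular.*
2. *Some pair $x^\dagger$ of level $d$ has $\sigma(x^\dagger)>0$.*

*Then there is a constant $c>0$, depending only on the MDP and $\kappa_0$, such that under every learning policy*

$$\limsup_{t\to\infty}\frac{\|Q_t-Q^*\|}{\rho(t)}\ge c$$

*w.p.1 on the event that $x^\dagger$ is executed infinitely often.*

**Proof:** Fix a path in this event on which Equation 2 and Lemma 4 hold. Suppose that the limit superior is less than some $\eta\le1$. Write $u\lesssim v$ if $u\le Cv$ from some index on. The index may depend on the path, but $C$ may depend only on the MDP and $\kappa_0$.

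We first prove that, for $0\le k\le d$,

$$n_t(x)\lesssim t\rho(t)^k\quad\text{whenever }\ell(x)\ge k.\tag{6}$$

This is trivial for $k=0$. Assume it for some $k<d$, and let $\ell(x)\ge k$. Since $\rho$ decreases, $e_i\le\eta\rho(t_i)$ with finitely many exceptions. Grouping times into dyadic intervals gives

$$\sum_{i\le n_t(x)}e_i\le O(1)+\sum_{j:\,2^j\le t}\rho(2^j)\,n_{2^{j+1}}(x)\lesssim t\rho(t)^{k+1},$$

because $2^j\rho(2^j)^{k+1}$ grows geometrically. Equation 2 and the relation $L(t)\sim t\rho(t)^{d+2}$ give

$$|M_x(n_t(x))|\lesssim\sqrt{t\rho(t)^kL(t)}\lesssim t\rho(t)^{k+1}.$$

By Lemma 3, $G_x(n_t(x))\lesssim t\rho(t)^{k+1}$.

Now take $y\notin B_k$. It is suboptimal, and its state has level at least $k$. By Lemma 1(2), each execution of $y$ after time zero immediately follows a pair $x$ of level at least $k$. That execution adds at least the smallest positive gap to $G_x$. Hence $n_t(y)\lesssim t\rho(t)^{k+1}$. Lemma 4 extends this bound to all pairs outside $E_k$, which completes the induction.

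Apply Equation 6 to $x^\dagger$. It gives $i\lesssim t_i\rho(t_i)^d$. Since $b$ decreases and $b(Ct\rho(t)^d)\sim C^{-1/2}\rho(t)$, we obtain $\rho(t_i)\lesssim b(i)$. Therefore $\sum_{i\le n}e_i\lesssim\eta nb(n)$. As $G_{x^\dagger}\ge0$, Lemma 3 yields

$$M_{x^\dagger}(n)\ge-C'\eta\,nb(n)$$

for all large $n$, where $C'$ depends only on the MDP and $\kappa_0$. Equation 2 forces $\eta\ge\sqrt2\sigma(x^\dagger)/C'$. Take $c=\min\{1,\sqrt2\sigma(x^\dagger)/C'\}$. ∎

The extreme case $d=N$ occurs. On states $1,\dots,N$, let one action return to state 1 with mean payoff 1. Let the other move from $s$ to $\min(s+1,N)$ with mean payoff 0, and give all payoffs unit variance. This MDP is simple, and $\ell(s)=s-1$. The best exponent for it is therefore at most $1/(N+2)$.

A GLIE policy can be far slower than Theorem 2 requires. Let $\ln_k$ denote the $k$-fold iterated logarithm, with $\ln_0t=t$. The following effect resembles one found in tree search by Coquelin and Munos (2007).

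**PROPOSITION 1** *Assume the conditions of Theorem 2 and $d\ge1$. Use the GLIE policy of Singh et al. (2000) that acts uniformly at random with probability $c_0/n$ on the $n$th visit to a state, where $0<c_0<1$, and greedily otherwise. Then, w.p.1,*

$$\limsup_t\|Q_t-Q^*\|\sqrt{\ln_dt}=\infty.$$

**Proof:** This policy executes every pair infinitely often w.p.1. Suppose that $\|\Delta_t\|=O((\ln_dt)^{-1/2})$. Greedy actions are then eventually optimal. By Lévy's lemma, the first $n$ visits to a state include $O(1+\ln n)$ suboptimal actions.

Suppose that all pairs of level at least $k$ have counts $O(\ln_kt)$. By Lemma 1(2), so do all states of level at least $k$. Pairs outside $B_k$ then have counts $O(\ln_{k+1}t)$, and Lemma 4 extends this to pairs outside $E_k$. By induction, $n_t(x^\dagger)=O(\ln_dt)$.

Thus $e_i=O(i^{-1/2})$ at $x^\dagger$. Lemma 3 gives $M_{x^\dagger}(n)\ge-O(\sqrt n)$, contradicting Equation 2. ∎

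### 3.3. Convergence of SARSA(0) at the Optimal Rate

Define the stationary policy $\pi^\epsilon(a|s)\propto\epsilon^{\ell(s,a)}$ using the true levels. Appendix B proves the following description of its visit counts as $\epsilon$ decays.

**LEMMA 5** *Let $\epsilon_t=b(m_t)$. W.p.1 on the event that $m_t\to\infty$ and $\pi_t=\pi^{\epsilon_t}$ for all large $t$, there are positive constants $C_0$ and $C_x$ such that*

$$\epsilon_t\sim C_0\rho(t),\qquad n_t(x)\sim C_x\,t\rho(t)^{\ell(x)}\quad(x\in X).$$

**THEOREM 3** *Suppose that the following conditions hold:*

1. *The $i$th update of each pair uses learning rate $\kappa/(i+\kappa-1)$, where $\kappa\ge1$ and $\kappa(1-\gamma)>1/2$.*
2. *The learning policy is the layered policy, or the MDP is simple and the policy is least-count $\epsilon$-greedy.*

*Then, w.p.1,*

$$\|Q_t-Q^*\|=O\big((\ln\ln t/t)^{1/(d+2)}\big).$$

*In every state, the probability that $\pi_t$ selects a suboptimal action obeys the same bound.*

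**Proof:** *Step 1: convergence.* If $m_t$ stayed bounded, all action probabilities would stay bounded away from zero. By Lévy's lemma, every action would be executed infinitely often in every state visited infinitely often. The set of such states would be closed under all successors and would therefore equal $S$, a contradiction.

Hence $m_t\to\infty$, so $\epsilon_t\to0$ and $\theta_t\to0$. Theorem 1 gives $Q_t\to Q^*$. For all large $t$, it follows that $X_t^*\subseteq X^*$, and suboptimal actions have total probability at most $|A|\epsilon_t$. Also, every possible transition is eventually observed.

*Step 2: an error inequality.* For $n=n_t(x)\ge1$, we have $\Pi_t(x)=0$ and

$$\langle u\rangle_t(x)=\sum_{i\le n}w_{n,i}u_{t_i},\qquad w_{n,i}=\kappa\,\frac{\Gamma(n)\Gamma(i+\kappa-1)}{\Gamma(n+\kappa)\Gamma(i)}.$$

These weights sum to one, are nondecreasing in $i$, and are at most $\kappa/n$. Denote the unweighted average by $[u]_t(x)=n^{-1}\sum_{i\le n}u_{t_i}$. Summation by parts and Equation 2 give

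$$|\langle\xi\rangle_t(x)|\le(2\kappa/n)\max_{i\le n}|M_x(i)|=O(b(n)).$$

Step 1 and Lévy's lemma, applied to $\mathbf 1\{x_t=x,\,g_t>0\}$, give

$$\langle g\rangle_t(x)\le(\kappa/n)G_x(n)=O(1/n+[\epsilon]_t(x)).$$

Moreover, $1/n=O(b(n))$ and $b(n)\le\epsilon_t\le[\epsilon]_t(x)$. By Equation 4, the hypothesis of Lemma 2 holds with

$$z_t=O\big(\max_x[\epsilon]_t(x)\big).\tag{7}$$

At the finitely many times with $m_t=0$, we take $z_t=\|\Delta_t\|$.

*Step 3: eventually $\pi_t=\pi^{\epsilon_t}$.* For the $\epsilon$-greedy policy in a simple MDP, this follows from Step 1 and Lemma 1(4). For the layered policy, it remains to show that eventually $X^*\subseteq X_t^*$.

Put $h_t=\theta_t^2$. Since $m_t\ge2^{J_t}-1$, we have $\epsilon_t=O(h_t)$. Write $J=J_t$. For $j\le J$, at most a fraction $2^{-j}$ of the executions of $x$ before $t$ precede $T_{J-j}$. Taking $j=\lceil\sqrt J\rceil$ gives

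$$[h]_t(x)\le(1+J-j)^{-2}+2^{-j}=(1+o(1))h_t.$$

As $h$ is nonincreasing and the weights are nondecreasing, Chebyshev's sum inequality gives $\langle h\rangle_t\le[h]_t$. Equation 7 and Lemma 2 now yield $\|\Delta_t\|=O(\theta_t^2)$. Because $\theta_{t-1}\le2\theta_t$, eventually $2\|\Delta_{t-1}\|\le\theta_t$. Every optimal pair then belongs to $X_t^*$.

*Step 4: the rate.* Lemma 5 now applies. Fix $x$, and put $\beta=1/(d+2-\ell(x))\le1/2$. Since $t\rho(t)^{\ell(x)}\sim L(t)\rho(t)^{-1/\beta}$ and $L(n_t(x))\sim L(t)$, we have

$$\rho(t)\sim\left(\frac{C_xL(n_t(x))}{n_t(x)}\right)^\beta,\qquad \rho(t_i)\sim\left(\frac{C_xL(i)}{i}\right)^\beta.$$

Also, $w_{n,i}\sim\kappa i^{\kappa-1}n^{-\kappa}$ as $i\to\infty$, uniformly in $n\ge i$, while $w_{n,i}=O(n^{-\kappa})$ for fixed $i$. As $L$ is slowly varying, summation gives

$$[\rho]_t(x)\sim\frac{\rho(t)}{1-\beta},\qquad\langle\rho\rangle_t(x)\sim\frac{\kappa}{\kappa-\beta}\rho(t).$$

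The first relation, Equation 7 and $\epsilon_t=O(\rho(t))$ show that $z_t=O(\rho(t))$. Condition 1 gives $\gamma\kappa/(\kappa-\beta)<1$. Lemma 2 with $h_t=\rho(t)$ proves the bound on the values. The bound on the policy follows from Step 1 and Lemma 5. ∎

The choice $\kappa=1/(1-\gamma)$ always satisfies condition 1. The least-count $\epsilon$-greedy policy is GLIE, and so is the layered policy when optimal actions are unique. With ties, the layered policy may keep mixing optimal actions whose estimates differ slightly, which is why Theorem 1 allows tolerances.

For comparison, the error of Q-learning satisfies Equation 5 without the $\delta$ term. Under uniformly random actions, all counts are asymptotically linear in $t$. The estimates of Steps 2 and 4, with $h=b$ and $\beta=1/2$, then give error $O(b(t))$ at every depth. The drop in exponent from $1/2$ to $1/(d+2)$ is thus the cost of the on-policy update.

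## 4. Conclusion

We have characterized when SARSA(0) converges and found its best almost-sure rate on every finite communicating MDP with noise at a deepest pair. The rate depends only on which transitions are possible and which actions are optimal, and it can be attained without knowing either in advance.

The results are asymptotic and do not bound the time needed to reach this regime. The lower bound concerns the whole table of Q values under regular learning rates. It does not prevent the greedy policy from becoming optimal while the table is still inaccurate.

## Appendix A. Properties of the Levels

**Proof of Lemma 1:** The core is monotone in its argument, so induction shows that $B_k$, $E_k$ and $S_k$ are nondecreasing.

Take a strongly connected component $U$ of the graph of $B_k$ that has no outgoing edge. The pairs of $B_k$ at states of $U$ form a recurrent set, and each such state has a pair in $B_k$. Thus $U\subseteq S_k$. If $U\subseteq S_{k-1}$, then $U$ is closed under all actions, so $U=S$. Consequently $S_k$ strictly contains $S_{k-1}$ unless $S_{k-1}=S$. It follows that $S_{N-1}=S$ and $E_N=\operatorname{core}(X)=X$, proving part 1.

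A successor of $(s,a)\in E_k$ either equals $s$ or begins a nonempty path through $E_k$. In both cases it lies in $S_k$, proving part 2. A pair $(s,a)\in E_k\setminus X^*$ must have $s\in S_{k-1}$, proving part 3.

For part 4, let $R$ be the optimal recurrent class, and let $R_k$ be the set of states reachable from $R$ through $B_k$, with $R_{-1}=\emptyset$. We prove inductively that $E_k$ consists of all pairs of $B_k$ at states of $R_k$. These pairs form a recurrent set, because every state of $R$ can be reached from everywhere through $X^*$.

Conversely, let $s\in S_k$. The set $U$ reachable from $s$ through $E_k$ lies in $S_k$ and is strongly connected through $E_k$. If $E_k$ has a suboptimal pair at a state of $U$, then $U$ meets $S_{k-1}=R_{k-1}\subseteq R_k$. Otherwise $U$ is closed under the optimal policy and contains $R$. In both cases $s\in R_k$.

This description of $E_k$ gives the formula for $\ell(s,a)$. It also shows, by induction, that $S_k=R_k$ is the set reachable from $R$ using at most $k$ suboptimal actions. ∎

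## Appendix B. Visit Counts under Decaying Exploration

We compare the observed flow of transitions with a stationary flow. For an array $f$ on $S\times S$, let $f(U,U')$ be its sum over $U\times U'$. The next lemma is a variant, allowing additive errors, of entrywise perturbation bounds for stationary distributions (O'Cinneide, 1993).

**LEMMA 6** *Let $q\ge0$ satisfy $q(U,U^c)=q(U^c,U)$ for all $U\subseteq S$. Suppose that its positive entries are at least $\phi>0$ and form a strongly connected graph. Let $u(s)\ge0$, $\Lambda\ge1$ and $D\ge0$. Suppose that $|f(U,U^c)-f(U^c,U)|\le D$ for all $U$, and that, for all $s,s'$,*

$$\Lambda^{-1}u(s)q(s,s')-D\le f(s,s')\le\Lambda u(s)q(s,s')+D.$$

*Then $\max u\le\Lambda^{2N}(\min u+3N^3D/\phi)$.*

**Proof:** Order the states so that $u_1\ge\dots\ge u_N$. For $i<N$, let $U$ consist of the first $i$ states, and put $\Phi=q(U,U^c)\ge\phi$. Then

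$$\Lambda^{-1}u_i\Phi-N^2D\le f(U,U^c)\le f(U^c,U)+D\le\Lambda u_{i+1}\Phi+(N^2+1)D.$$

Thus $u_i\le\Lambda^2(u_{i+1}+3N^2D/\phi)$. Iterating proves the claim. ∎

### B.1. Stationary Frequencies

For $0<\epsilon\le1$, the policy $\pi^\epsilon$ induces an irreducible chain. Let $\mu_\epsilon$ be its stationary distribution on pairs. We claim that there are constants $c_x>0$ such that

$$\mu_\epsilon(x)\sim c_x\epsilon^{\ell(x)}\qquad(\epsilon\to0).\tag{8}$$

Choosing uniformly among the actions in $E_k$ gives a chain on $S_k$ whose states are all recurrent. It therefore has a stationary distribution on pairs, $\nu_k$, with support exactly $E_k$. Put $\nu=\sum_{k=0}^d\epsilon^k\nu_k$. Within factors independent of $\epsilon$, $\nu(x)$ equals $\epsilon^{\ell(x)}$, and $\nu(s,a)/\nu(s)$ equals $\pi^\epsilon(a|s)$. Here a state argument denotes the marginal.

Apply Lemma 6 with $D=0$ and

$$q(s,s')=\sum_a\nu(s,a)P^a_{ss'},\quad f(s,s')=\sum_a\mu_\epsilon(s,a)P^a_{ss'},\quad u(s)=\frac{\mu_\epsilon(s)}{\nu(s)}.$$

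The ratios between the values of $u$ are bounded independently of $\epsilon$. Since $\mu_\epsilon$ has mass one and $\nu$ has mass between 1 and $d+1$, the ratio $\mu_\epsilon(x)/\epsilon^{\ell(x)}$ is bounded away from zero and infinity. This ratio is a rational function of $\epsilon$, so it has a limit at zero. Equation 8 follows.

### B.2. Proof of Lemma 5

Fix $\lambda>1$. Constants denoted by $C$ may depend on $\lambda$ and the MDP.

*Concentration.* For adapted indicators $I_\tau$ with conditional probabilities $p_\tau$, the process $\exp(\zeta\sum I_\tau-(e^\zeta-1)\sum p_\tau)$ is a supermartingale from any fixed starting time. Take $\zeta=\pm\ln\lambda$ and apply Markov's inequality at level $t^4$. A union bound and the Borel–Cantelli lemma show that w.p.1, for all large $t$ and simultaneously for all intervals $W\subseteq[0,t)$,

$$\lambda^{-1}\sum_Wp_\tau-C\ln t\le\sum_WI_\tau\le\lambda\sum_Wp_\tau+C\ln t.\tag{9}$$

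We use this for the events $\{x_\tau=x\}$ and $\{s_\tau=s,\,s_{\tau+1}=s'\}$, conditioned on $\mathcal H_\tau$. The rest of the argument is pathwise.

*Counts in one interval.* Put $c_*=\min\{c_x:\ell(x)=d\}$. Choose $T$ so large that, for all $\tau\ge T$ and all $x$,

- $\pi_\tau=\pi^{\epsilon_\tau}$;
- the two sides of Equation 8 at $\epsilon_\tau$ are within a factor $\lambda$;
- $c_x\epsilon_\tau^{\ell(x)}\ge c_*\epsilon_\tau^d$.

The sequence $\epsilon_\tau$ is nonincreasing, and $\epsilon_t\ge b(t)$. Hence $[T,t)$ splits into $O(\ln t)$ intervals, on each of which $\epsilon_\tau$ stays within a factor $\lambda$ of its first value. Let $W$ be one of them, with first value $\epsilon$, and let $n_W$ denote counts within $W$.

Let $f(s,s')$ count the transitions from $s$ to $s'$ that start in $W$, and put

$$q(s,s')=\sum_a\mu_\epsilon(s,a)P^a_{ss'},\qquad u(s)=n_W(s)/\mu_\epsilon(s).$$

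The numbers of crossings of any cut in its two directions differ by at most one. On $W$, the probabilities $\pi_\tau(a|s)$ are within a factor $\lambda^d$ of $\pi^\epsilon(a|s)$. By Equation 9, Lemma 6 applies with $\Lambda=\lambda^{d+1}$, $D=C\ln t$ and $\phi=\epsilon^d/C$.

Since $\sum_s\mu_\epsilon(s)u(s)=|W|$, we have $\min u\le|W|\le\max u$. Lemma 6 therefore bounds every $u(s)$ on both sides in terms of $|W|$. Applying Equation 9 to the action counts, and then Equation 8, gives

$$\lambda^{-K}|W|-C\epsilon^{-d}\ln t\le\frac{n_W(x)}{c_x\epsilon^{\ell(x)}}\le\lambda^K|W|+C\epsilon^{-d}\ln t,\tag{10}$$

where $K=(2N+1)(d+1)+1$.

*The least count.* Put $y_t=c_*\sum_{\tau<t}\epsilon_\tau^d$. By the choice of $T$, the lower bound in Equation 10 holds for every $x$ with the denominator replaced by $c_*\epsilon^d$. The upper bound holds with that denominator for a fixed pair of level $d$ attaining $c_*$. Summing over the intervals yields

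$$\lambda^{-K}y_t-O(\ln^2t)\le m_t\le\lambda^{K+d}y_t+O(\ln^2t).$$

As $y_t\ge c_*t(m_t+16)^{-d/2}$, the left inequality forces $\liminf m_t/t^{2/(d+2)}>0$. The additive errors are thus $o(m_t)$. Letting $\lambda\downarrow1$ along a sequence gives $m_t\sim y_t$, and also $L(y_t)\sim L(t)$.

It follows that $y_{t+1}-y_t\sim c_*b(y_t)^d$. These increments are bounded, so $\Psi(y)=\int_0^yb(v)^{-d}\,dv$ satisfies $\Psi(y_{t+1})-\Psi(y_t)\to c_*$. Hence

$$c_*t\sim\Psi(y_t)\sim\frac{y_tb(y_t)^{-d}}{1+d/2}\sim\frac{L(t)\epsilon_t^{-(d+2)}}{1+d/2}.$$

This proves $\epsilon_t\sim C_0\rho(t)$.

*The remaining counts.* For any $x$, multiply Equation 10 by its denominator and sum over the intervals. The total additive error is

$$O\big(\epsilon_t^{\ell(x)-d}\ln^2t\big)=o\big(t\rho(t)^{\ell(x)}\big).$$

Letting $\lambda\downarrow1$ gives

$$n_t(x)\sim c_x\sum_{\tau<t}\epsilon_\tau^{\ell(x)}\sim\frac{c_xC_0^{\ell(x)}}{1-\ell(x)/(d+2)}\,t\rho(t)^{\ell(x)}.\qquad∎$$

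## Notes

1. Some restriction on the learning rates is needed. An agent allowed to set $\alpha_t=0$ before every planned exploratory action would perform only Q-learning updates.

## References

P.-A. Coquelin and R. Munos (2007). Bandit algorithms for tree search. In *Uncertainty in Artificial Intelligence*.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. In *International Conference on Machine Learning*.

L. de Alfaro (1997). *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University.

P. Hartman and A. Wintner (1941). On the law of the iterated logarithm. *American Journal of Mathematics*, 63:169–176.

T. Jaakkola, M. I. Jordan, and S. Singh (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan (2018). Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems 31*.

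G. H. John (1994). When the best move isn't optimal: Q-learning with exploration. In *Twelfth National Conference on Artificial Intelligence*, page 1464.

P. Nanda and Z. Chen (2025). A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.

C. A. O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120.

G. A. Rummery and M. Niranjan (1994). On-line Q-learning using connectionist systems. Technical Report CUED/F-INFENG/TR 166, Cambridge University.

R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos (2026). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308.

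C. Szepesvári (1997). The asymptotic convergence-rate of Q-learning. In *Advances in Neural Information Processing Systems 10*.

J. N. Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202.

S. D. Whitehead (1991). A complexity analysis of cooperative mechanisms in reinforcement learning. In *Ninth National Conference on Artificial Intelligence*.

D. Williams (1991). *Probability with Martingales.* Cambridge University Press.

H. P. Young (1993). The evolution of conventions. *Econometrica*, 61:57–84.

S. Zhang, R. Tachet des Combes, and R. Laroche (2023). On the convergence of SARSA with linear function approximation. In *International Conference on Machine Learning*.

S. Zou, T. Xu, and Y. Liang (2019). Finite-sample analysis for SARSA with linear function approximation. In *Advances in Neural Information Processing Systems 32*.
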